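\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ui}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Residual lower bounds for $\tau$ preconditioning of Toeplitz matrices
with a zero of non-even order larger than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Toeplitz systems generated by $f(t)=|2\sin(t/2)|^\theta g(t)$, with
$g$ even, positive and Lipschitz, and positive definite preconditioners from the
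$\tau$ algebra. Noutsos, Serra-Capizzano and Vassalos based the optimality of such
a preconditioner on essential spectral equivalence. We show that this optimality
does not extend from the energy norm to the Euclidean norm of the residual, which
is the quantity used for stopping, when $\theta>1$ is not an even integer. Take
their preconditioner, or any essentially spectrally equivalent $\tau$ sequence,
and the right-hand side $(1,\dots,1)^T$. Then the smallest relative residual in
the preconditioned Krylov space stays above an explicit constant, up to $o(1)$,
for $c\log n$ steps. The conjugate gradient method attains this order. For $g=1$
and $1<\theta<2$ we prove that no other choice in the algebra restores optimality:
for every positive definite $\tau$ matrix of large order $n$, some right-hand side
requires $c\sqrt{\log n}$ steps to halve the residual. For $g=1$ and $\theta$
even or smaller than $1$, a bounded number of Krylov steps suffices.
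\end{abstract}

\section{Introduction}

Our aim is to find out how fast a $\tau$ preconditioned iteration can reduce the
residual of a Toeplitz system $T_n(f)x=b$, when the nonnegative function $f$
vanishes only at the origin, with real order $\theta>0$. Here
\[
(T_n(f))_{jl}=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)e^{-\ui(j-l)t}\,dt,
\qquad 1\le j,l\le n,
\]
and the $\tau$ algebra consists of the real matrices diagonalized by the discrete
sine transform.

Zeros of even order were treated by Di Benedetto \cite{DB}. For arbitrary
$\theta$, Noutsos, Serra-Capizzano and Vassalos \cite{NSV} proposed the matrix
$\tau_n(f)$ whose eigenvalues are samples of $f$. They argued that the
preconditioned conjugate gradient (PCG) method is then optimal, on the ground of
essential spectral equivalence. The approach has since been used for fractional
diffusion equations \cite{BEV}. For the Riesz problem with $1<\theta<2$, Huang,
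Lin, Ng and Sun \cite{HLNS} proved that the natural $\tau$ preconditioner places
the whole spectrum in $(1/2,3/2)$.

Such spectral information bounds the error in the energy norm. The experiments in
\cite{NSV}, however, stop when $\|r_k\|_2/\|r_0\|_2\le10^{-7}$, where $r_k$ is the
residual. The standard passage between the two norms costs $O(\log n)$ further
steps, and one would like to remove this term from the analysis. We prove that it
cannot be removed. Our results concern $f(t)=|2\sin(t/2)|^\theta g(t)$ with $g$
even, positive and Lipschitz, a class that contains $|t|^\theta$.
\begin{itemize}
\item Let $\theta>1$ be different from an even integer. With $\tau_n(f)$, or with
any essentially spectrally equivalent $\tau$ sequence, PCG needs
$\Theta(\log n)$ steps to reach a fixed small tolerance for $b=(1,\dots,1)^T$. No
method working in the same Krylov spaces does better (Theorem \ref{th:log}).
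\item Let $g=1$ and $1<\theta<2$. With an \emph{arbitrary} positive definite
$\tau$ matrix, at least $c\sqrt{\log n}$ steps are needed for the worst
right-hand side (Theorem \ref{th:all}).
\end{itemize}

Two lines of earlier work are close to ours. Negative results that cover a whole
matrix algebra are known for multilevel Toeplitz matrices \cite{ST,NSV04}. There
the obstruction lies in the eigenvalues, whereas here there is one level and the
spectrum may stay in a fixed positive interval. For elliptic operators, Faber,
Manteuffel and Parter \cite{FMP,MP} showed that spectral equivalence differs from
equivalence in the $L^2$ norm, and that the boundary conditions are responsible.
Our obstruction also comes from the boundary. Yet a failure of norm equivalence
gives no lower bound on the number of steps, since it may be caused by a
perturbation of bounded rank. We use instead the fact that the decay exponent of
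the resolvent moves with the spectral parameter, which a polynomial of low degree
cannot imitate. We know of no published lower bound on the number of steps in the
setting of the two theorems.

In \S\ref{sec:prel} we fix the symbols, the preconditioners and the measure of
convergence. The tools are developed in \S\ref{sec:tools}. They include all the
spectral bounds we need, so that we do not rely on those stated in \cite{NSV}. The
two theorems are proved in \S\ref{sec:main} and compared with the experiments of
\cite{NSV} in \S\ref{sec:num}. Open questions are collected in \S\ref{sec:final}.

\section{Preliminaries}\label{sec:prel}

Throughout the paper
\begin{equation}\label{eq:f}
f(t)=|2\sin(t/2)|^\theta g(t),\qquad \theta>0,\qquad s=\theta/2,\qquad
\sigma=\sin(\pi s),
\end{equation}
where $g$ is even, positive and Lipschitz on $[-\pi,\pi]$. Note that $\sigma=0$
exactly when $\theta$ is an even integer. We put $T=T_n(f)$, $N=n+1$,
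$w_j=\pi j/N$, $z_j=e^{\ui w_j}$ and
\[
S=\sqrt{2/N}\,\big(\sin(lw_j)\big)_{j,l=1}^n,\qquad F=\diag(f(w_j)),\qquad
\tau_n(f)=SFS .
\]
Every positive definite $\tau$ matrix can be written as
\[
P=SF\rho S,\qquad \rho=\diag(\rho_1,\dots,\rho_n),\quad \rho_j>0 .
\]
Both $T$ and $P$ commute with the reversal of coordinates. The columns of $S$ with
odd index span the vectors that are invariant under this reversal, and the other
columns span those that change sign.

\begin{definition}
As in \cite{NSV}, a positive definite sequence $\{P_n\}_n$ is \emph{essentially
spectrally equivalent} to $\{T_n(f)\}_n$ if the eigenvalues of $P_n^{-1}T_n(f)$
lie in a fixed compact subinterval of $(0,\infty)$, apart from a bounded number of
larger ones. We call a positive definite $\tau$ sequence \emph{admissible} if there
is $\kappa\ge1$ such that, for every $n$, all $\rho_j$ are at most $\kappa$ and at
most $\kappa$ of them are smaller than $1/\kappa$.
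\end{definition}

The sequence $\{\tau_n(f)\}_n$ is admissible. By Corollary \ref{cor:adm} below, so
is every essentially spectrally equivalent $\tau$ sequence.

We work in exact arithmetic with zero initial guess, and $\|\cdot\|$ is the
Euclidean norm. The $k$th iterates of PCG, preconditioned MINRES, and left or right
preconditioned GMRES lie in
$\mathrm{span}\{(P^{-1}T)^iP^{-1}b:0\le i<k\}$. With $M=TP^{-1}$, the smallest
relative residual in this space is
\begin{equation}\label{eq:res}
\res_k(b)=\min\big\{\|p(M)b\|/\|b\| :\ p \text{ real},\ \deg p\le k,\ p(0)=1\big\}.
\end{equation}
It does not increase with $k$. A lower bound for $\res_k(b)$ therefore shows that
none of these methods can stop at step $k$ or earlier.

The letters $c,C$ denote positive constants that may change from line to line. They
depend only on $f$, on $\kappa$ when admissibility is assumed, and on any
subscripts. We write $\asymp$ for two-sided bounds with such constants, and we
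always take $n$ large enough in terms of the same data.

\section{Tools}\label{sec:tools}

We first link the residual to a resolvent. The remaining subsections describe
$T^{-1}$ in the sine basis, where every $\tau$ matrix is diagonal.

\subsection{A polynomial identity and three elementary facts}

Let $e_1,\dots,e_n$ be the coordinate vectors, and put
\[
h(\lambda)=(T-\lambda P)^{-1}(e_1+e_n),\qquad h=h(0).
\]
Then $h(\lambda)^T=(e_1+e_n)^TP^{-1}(M-\lambda I)^{-1}$. Hence, if $r=p(M)b$ and
$\deg p\le k$,
\begin{equation}\label{eq:Q}
Q(\lambda)=\frac{h(\lambda)^T\big(r-p(\lambda)b\big)}{\|h\|}
\quad\text{is a polynomial of degree less than }k .
\end{equation}
If $p(0)=1$, evaluation at $\lambda=0$ gives
\begin{equation}\label{eq:Q0}
\|r\|\ge |h^Tb|/\|h\|-|Q(0)| .
\end{equation}
We shall also use the following known facts.

\medskip\noindent
{\bf (F1)} (Bernstein's extrapolation bound.) If $\deg p\le k$, $\mathcal I$ is a
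real interval and $\lambda\in\mathbb C$ is at distance at most $d|\mathcal I|$ from
$\mathcal I$, then $|p(\lambda)|\le C_d^k\max_{\mathcal I}|p|$.

\medskip\noindent
{\bf (F2)} (Bang's lemma \cite{Bang}.) For finitely many real unit vectors $v_i$
and numbers $t_i>0$, there is $b$ with $\|b\|\le\sum_it_i$ and $|v_i^Tb|\ge t_i$
for all $i$. Indeed, take $b=\sum_i\pm t_iv_i$ with the signs that maximize
$\|b\|$, and compare with the result of changing one sign.

\medskip\noindent
{\bf (F3)} (Hardy's inequality.) Let
$\|y\|_{(\beta)}^2=\sum_l l^{-1-2\beta}|y_l|^2$, with the same notation for the
induced matrix norm. Suppose that $\beta_-<\beta<\beta_+$, and that
$|B_{lj}|\le j^{-1}(l/j)^{\beta_+}$ for $j\ge l$ and
$|B_{lj}|\le j^{-1}(l/j)^{\beta_-}$ for $j<l$. Then
\[
\|B\|_{(\beta)}\le 2+(\beta_+-\beta)^{-1}+(\beta-\beta_-)^{-1}.
\]
To see this, conjugate by the weights. Each triangular part is then dominated by
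$(jl)^{-1/2}\min(j/l,l/j)^{|\beta_\pm-\beta|}$, and the Schur test applies with the
vector $(l^{-1/2})_l$.

\subsection{The first column of the inverse}

The next estimate is a weighted Marcinkiewicz inequality of a known type
\cite{MT}. We include a short proof in the manner of Plancherel and P\'olya.

\begin{lemma}\label{lem:samp}
For every polynomial $q$ of degree less than $n$,
\[
\sum_{j=1}^nf(w_j)|q(z_j)|^2\le CN\int_{-\pi}^{\pi}f(t)|q(e^{\ui t})|^2dt .
\]
Consequently $\tau_n(f)\le CT$ and $\lambda_{\min}(T)\ge cn^{-\theta}$.
\end{lemma}

\begin{proof}
We may take $g=1$. The functions $\psi(z)=|q(z)|^2|1-z|^\theta$ and
$|z|^{2n+\theta}\psi(1/z)$ are subharmonic in the plane. So the mean of $\psi$ on
$|z|=R$ is at most $\max(1,R)^{2n+\theta}$ times its mean on $|z|=1$. The open
discs of radius $1/N$ centered at the $z_j$ are disjoint and lie in the annulus
$\big||z|-1\big|<1/N$. Adding the sub-mean value inequalities on these discs proves
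the first claim. For real $v$ and $q(z)=\sum_lv_lz^{l-1}$ we have
$(Sv)_j^2\le(2/N)|q(z_j)|^2$, which gives the other two.
\end{proof}

Let $\gamma$ be the outer function in the unit disc with $|\gamma(e^{\ui t})|^2=g(t)$
and $\gamma(0)>0$. Multiplying $f$ by a constant, we assume $\gamma(0)=1$. The Taylor
coefficients of $\gamma$ are real and $\gamma(1)>0$. By Privalov's theorem, $\gamma$
and $1/\gamma$ are H\"older continuous of every order less than $1$ on the closed
disc. Put $D(z)=(1-z)^s\gamma(z)$, so that $|D|^2=f$ on the circle. The function
\[
U(t)=e^{\ui t/2}\frac{|D(e^{\ui t})|}{D(e^{\ui t})}
=\exp\Big(\ui\Big[\frac t2+\frac{s(\pi-t)}2-\arg\gamma(e^{\ui t})\Big]\Big)
\]
is H\"older continuous of order $1/2$ on $[0,\pi]$, with $U(0)=e^{\ui\pi s/2}$.
Finally, let
\[
a=T^{-1}e_1,\qquad A(z)=\sum_{l=1}^na_lz^{l-1},\qquad
u_j=e^{\ui w_j/2}A(z_j)\sqrt{f(w_j)/a_1}.
\]
For $g=1$ we denote $a$ and $A$ by $a^0$ and $A^0_n$. The Duduchava--Roch formula
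(see \cite{BS}) gives
\begin{equation}\label{eq:DR}
a^0_{i+1}=\frac{\Gamma(n+s)}{\Gamma(s)\Gamma(n+2s)}\,
\frac{\Gamma(i+s)}{i!}\,\frac{\Gamma(n-i+s)}{(n-1-i)!},\qquad 0\le i<n .
\end{equation}
Entrywise asymptotics of $a$ for regular $g$ are due to Rambour and Seghier
\cite{RS}. We need the following mean square versions, where $\one=(1,\dots,1)^T$
and $\mathrm B$ is the beta function.

\begin{lemma}\label{lem:col}
{\rm(i)} We have $a_1=1-O(1/n)$ and $\sum_{j=1}^n|u_j-U(w_j)|^2\le C$.

{\rm(ii)} If $\theta>1$, then $\|h\|\asymp n^{(\theta-1)/2}$ and
\[
\lim_{n\to\infty}\frac{h^T\one}{\|h\|\,\|\one\|}
=\omega_\theta:=\frac{\mathrm B(\theta/2,\theta/2)}{\sqrt{\mathrm B(\theta-1,\theta-1)}} .
\]
\end{lemma}

\begin{proof}
We use the normalized space $L^2$ of the circle. If $\deg q<n$, then
$\langle qD,AD\rangle=q(0)=\langle qD,1\rangle$. Thus $AD$ is the orthogonal
projection of $1$ on the functions $qD$, and
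\begin{equation}\label{eq:pyth}
\|(q-A)D\|_{L^2}^2=\|qD-1\|_{L^2}^2-E_n^2,\qquad
E_n^2:=\|AD-1\|_{L^2}^2=1-a_1 .
\end{equation}
Let $d=\lfloor n^{3/4}\rfloor$, and let $\gamma_+$ and $\gamma_-$ be the Fej\'er means
of degree $d$ of $\gamma$ and $1/\gamma$. Their uniform errors are
$O(d^{-9/10})=o(n^{-1/2})$.

(i) Write $(1-z)^{-s}=\sum_ib_iz^i$. Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$
and to $0$ on $[1/2,\infty)$, and put $q_0(z)=\sum_i\chi(i/n)b_iz^i$. Let
$m=\lceil s\rceil+1$. The Taylor coefficients of $(1-z)^m[(1-z)^{-s}-q_0(z)]$ are the
$m$th backward differences of $(1-\chi(i/n))b_i$. They vanish for $i<n/4$. They are
$O(i^{s-1-m})$ by the Leibniz rule, because the $l$th difference of $b_i$ is
$O(i^{s-1-l})$. Therefore
\[
|1-(1-z)^sq_0(z)|\le C(n|1-z|)^{s-m},\qquad |z|=1 .
\]
For $n|1-z|\le1$ we use $|q_0|\le Cn^s$ instead. The polynomial $q=q_0\gamma_-$ has
degree less than $n$ and satisfies
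\[
|(qD)(e^{\ui t})-1|\le C(1+n|t|)^{-1}+Cn^{-1/2},\qquad |t|\le\pi .
\]
Hence $\sum_j|(qD)(z_j)-1|^2\le C$. By (\ref{eq:pyth}), both $1-a_1$ and
$\|(q-A)D\|_{L^2}^2$ are $O(1/n)$. Lemma \ref{lem:samp}, applied to $q-A$, now gives
$\sum_j|(AD)(z_j)-1|^2\le C$. Since $u_j=U(w_j)(AD)(z_j)/\sqrt{a_1}$, part (i)
follows.

(ii) Let $E_n^0$ be the value of $E_n$ for $g=1$. By (\ref{eq:DR}),
$(E_n^0)^2=(s^2+o(1))/n$. The trial polynomials $A\gamma_+$ for $g=1$ and
$A^0_{n-d}\gamma_-$ for the given $g$ show that
\[
E^0_{n+d}-o(n^{-1/2})\le E_n\le\|A^0_{n-d}\gamma_-D-1\|_{L^2}\le E^0_{n-d}+o(n^{-1/2}).
\]
So (\ref{eq:pyth}) yields $\|(A-A^0_{n-d}\gamma_-)D\|_{L^2}=o(n^{-1/2})$. The bound on
$\lambda_{\min}(T)$ turns this into
$\|A-A^0_{n-d}\gamma_-\|_{L^2}=o(n^{s-1/2})$.

In the last estimate we may replace $\gamma_-$ by $1/\gamma(1)$. Indeed, the two are
uniformly close near $z=1$, and $\|A^0_{n-d}\|_{L^2}=O(n^{s-1/2})$ by (\ref{eq:DR}).
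Outside any fixed neighborhood of $1$ the norm of $A^0_{n-d}$ is bounded, because
$\|(1-z)^sA^0_{n-d}\|_{L^2}\le1$.

As $s>1/2$, formula (\ref{eq:DR}) and dominated convergence now show that the step
functions $x\mapsto n^{1-s}a_{\lceil nx\rceil}$ tend in $L^2(0,1)$ to a positive
multiple of $x^{s-1}(1-x)^s$. The vector $h$ is the sum of $a$ and its reversal. Its
step functions therefore tend to a positive multiple of $(x(1-x))^{s-1}$, which proves
both claims.
\end{proof}

\subsection{The inverse in the sine basis}

Define
\[
G=F^{1/2}ST^{-1}SF^{1/2},\qquad \eta_j=\im u_j,\qquad
\xi_j=\frac{2\re u_j}{N\sin(w_j/2)} .
\]
By the reversal symmetry, $G_{jl}=0$ when $j-l$ is odd. We have
$\xi_j\eta_j=\im(u_j^2)/(N\sin(w_j/2))$ and $\im(U(0)^2)=\sigma$. So Lemma
\ref{lem:col}(i), the H\"older continuity of $U$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:xieta}
|\eta_j|\le C,\qquad |\xi_j|\le \frac Cj,\qquad
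\sum_{j=1}^n\Big|\xi_j\eta_j-\frac{2\sigma}{\pi j}\Big|\le C .
\end{equation}
Let $V$ be the triangular matrix with $V_{lj}=\eta_l\xi_j$ if $j-l$ is positive and
even, and $V_{lj}=0$ otherwise.

\begin{lemma}\label{lem:G}
{\rm(i)} $\|G\|\le C$, $G_{jj}\ge c$ for all $j$, and $\sum_{j\ne l}G_{jl}^2\le C\log n$.

{\rm(ii)} $\|G\|_{(\beta)}\le C_\beta$ for $-1<\beta<0$.

{\rm(iii)} $\|G-V\|_{(\beta)}\le C$ uniformly for $0\le\beta\le1/2$.
\end{lemma}

\begin{proof}
The bound on $\|G\|$ restates $\tau_n(f)\le CT$. For the diagonal, take a smooth
$\psi\ge0$ with compact support in $(0,1)$ and equal to $1$ on $[1/8,7/8]$. Put
$v_l=\psi(l/N)\sin(lw_j)$. Since $\sum_l\sin^2(lw_j)=N/2$, we have $(Sv)_j^2\ge N/8$.
Summation by parts gives $|\sum_l\psi(l/N)e^{\ui lt}|\le C_mN(1+N|t|)^{-m}$ for
$|t|\le\pi$ and every $m$. Hence $v^TTv\le CNw_j^\theta$. The inequality
$(Sv)_j^2\le(ST^{-1}S)_{jj}\,v^TTv$ now yields $G_{jj}\ge c$.

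The Gohberg--Semencul formula \cite{GS}, written for generating functions, reads
\[
\sum_{i,m=1}^n(T^{-1})_{im}z^i\zeta^m
=\frac{z\zeta A(z)A(\zeta)-(z\zeta)^NA(1/z)A(1/\zeta)}{a_1(1-z\zeta)} .
\]
Let $j\ne l$ have the same parity. Take $z=z_j$ and $\zeta=z_l^{\pm1}$, so that
$(z\zeta)^N=1$, and subtract the two identities. This gives
\begin{equation}\label{eq:G}
G_{jl}=\frac{\im(u_ju_l)}{N\sin\frac{w_j+w_l}2}
-\frac{\im(u_j\overline{u_l})}{N\sin\frac{w_j-w_l}2}.
\end{equation}
The $u_j$ are bounded. With $\varepsilon_j=|u_j-U(w_j)|$ we get
\[
|G_{jl}|\le\frac{C}{\min(j+l,\,2N-j-l)}
+C\,\frac{\varepsilon_j+\varepsilon_l+(|j-l|/N)^{1/2}}{|j-l|}.
\]
Squaring and summing completes the proof of (i).

If $l\le j/2$, both denominators in (\ref{eq:G}) are $\asymp j$ and differ from
$N\sin(w_j/2)$ by $O(l)$. Therefore
\begin{equation}\label{eq:far}
G_{lj}=G_{jl}=V_{lj}+O(l/j^2)=O(1/j),\qquad l\le j/2 .
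\end{equation}
Split the indices into the blocks $[2^m,2^{m+1})$, and let $G'$ be the block
tridiagonal part of $G$. Each of its blocks has norm at most $\|G\|$, and the weights are
comparable on neighboring blocks. So $\|G'\|_{(\beta)}\le C$ for $|\beta|\le1$. By
(\ref{eq:xieta}) and (\ref{eq:far}), fact (F3) applies to a constant multiple of $G-G'$
with $(\beta_-,\beta_+)=(-1,0)$, and to a constant multiple of $G-G'-V$ with
$(\beta_-,\beta_+)=(-1,1)$. This proves (ii) and (iii).
\end{proof}

\begin{corollary}\label{cor:adm}
A $\tau$ sequence that is essentially spectrally equivalent to $\{T_n(f)\}_n$ is
admissible.
\end{corollary}

\begin{proof}
Let the eigenvalues of $P^{-1}T$ be at least $\lambda_->0$, with at most $m$ of them
above $\lambda_+$. Then $\rho^{1/2}G\rho^{1/2}\le\lambda_-^{-1}I$, so that
$\rho_j\le1/(\lambda_-G_{jj})\le C/\lambda_-$. Now let $C$ be such that
$\tau_n(f)\le CT$. On the span of the columns of $S$ with $\rho_j<1/(C\lambda_+)$ we have
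$v^TTv>\lambda_+v^TPv$ for $v\neq0$. By the min-max principle there are at most $m$ such
columns.
\end{proof}

\subsection{A positive kernel}

\begin{lemma}\label{lem:Z}
Let $g=1$ and $0<\theta<2$. Then $Z=I-G^{-1}$ is positive semidefinite, has nonnegative
entries, and satisfies $\|Z\|\le1-c$. If $1<\theta<2$, then for odd $j\le l$
\begin{equation}\label{eq:Z}
Z_{jl}\asymp\frac{\sin w_j}{w_j}\,\frac{\sin w_l}{w_l}\;j^{1-s}\,l^{s-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu(t)=2-2\cos t$ and $\mu_j=\mu(w_j)$. From
$\mu^s=\frac\sigma\pi\int_0^\infty\big(1-\frac x{x+\mu}\big)x^{s-1}dx$ we obtain
\[
\tau_n(f)-T=\frac\sigma\pi\int_0^\infty x^s(K-Y^{-1})\,dx,\qquad
K=T_n\Big(\frac1{x+\mu}\Big),\quad Y=\tau_n(x+\mu).
\]
Write $x+2=q+1/q$ with $0<q<1$, and $e_\pm=e_1\pm e_n$. Then
$K_{jl}=q^{|j-l|}/\sqrt{x(x+4)}$ and $Y$ is tridiagonal. Direct multiplication shows that
$K^{-1}=Y-H$ with $H=\frac q2(e_+e_+^T+e_-e_-^T)$. Hence
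\[
K-Y^{-1}=Y^{-1}(H+HKH)Y^{-1}
=\sum_\pm\frac{1\pm q^N}{2\sqrt{x(x+4)}}\,(Y^{-1}e_\pm)(Y^{-1}e_\pm)^T .
\]
Thus $Z=F^{-1/2}S(\tau_n(f)-T)SF^{-1/2}$ is positive semidefinite, and $\|G\|\le C$ gives
$\|Z\|\le1-c$. Its entries vanish when $j-l$ is odd. Otherwise
\[
Z_{jl}=\frac{4\sigma\sin w_j\sin w_l}{\pi N(\mu_j\mu_l)^{s/2}}
\int_0^\infty\frac{x^s\,(1-(-1)^jq^N)}{\sqrt{x(x+4)}\,(x+\mu_j)(x+\mu_l)}\,dx>0 .
\]
Let $j\le l$ be odd and $1/2<s<1$. The integral is at most
$\int_0^\infty x^{s-3/2}(x+\mu_l)^{-1}dx=C\mu_l^{s-3/2}$. The interval $[\mu_l,2\mu_l]$
alone contributes at least $c\mu_l^{s-3/2}$. Since $\mu_j\asymp w_j^2$, we get
(\ref{eq:Z}).
\end{proof}

\section{The residual of $\tau$ preconditioned iterations}\label{sec:main}

Our first theorem gives the exact order of the number of steps for admissible
preconditioners.

\begin{theorem}\label{th:log}
Let $f$ be as in (\ref{eq:f}), where $\theta>1$ is not an even integer. Let $\{P_n\}_n$
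be admissible; for instance, $P_n=\tau_n(f)$, or any essentially spectrally equivalent
$\tau$ sequence. There are $c,C>0$ such that, for all large $n$:
\begin{enumerate}
\item for every $k\le c\log n$ and every real $b\ne0$,
\[
\res_k(b)\ge\frac{|h^Tb|}{\|h\|\,\|b\|}-n^{-c};
\]
in particular, $\res_k(h)\ge1-n^{-c}$ and $\res_k(\one)\ge\omega_\theta-o(1)$;
\item for every $b$ and $0<\varepsilon<1$, PCG reaches the relative residual
$\varepsilon$ within $C\log(n/\varepsilon)$ steps.
\end{enumerate}
Hence, for $b=\one$ and any fixed tolerance in $(0,\omega_\theta)$, PCG takes
$\Theta(\log n)$ steps.
\end{theorem}

\begin{proof}
Put $y(\lambda)=\sqrt{N/(8a_1)}\,F^{1/2}Sh(\lambda)$. Its entries with even index vanish,
so in all formulas involving $y$ we keep only the odd indices. The equation
$h(\lambda)=h+\lambda T^{-1}Ph(\lambda)$ becomes
\begin{equation}\label{eq:y}
y(\lambda)=y(0)+\lambda G\rho\,y(\lambda),\qquad
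y_j(0)=\im(e^{\ui w_j/2}u_j)=\eta_j+O(j/n).
\end{equation}
By Lemma \ref{lem:col}(ii),
\begin{equation}\label{eq:hy}
\frac{\|h(\lambda)\|^2}{\|h\|^2}\le C\sum_jj^{-\theta}|y_j(\lambda)|^2
\le C\|y(\lambda)\|_{(\beta)}^2,\qquad \beta\le\frac{\theta-1}2 .
\end{equation}
These two relations do not use admissibility. We divide the rest of the argument into
three steps:
\begin{description}
\item[a)] there are an interval $\mathcal I\subset[-1,1]$ and numbers
$\alpha,R\in(0,1)$, all independent of $n$, such that
\begin{equation}\label{eq:decay}
\|h(\lambda)\|\le Cn^{-\alpha}\|h\|\quad(\lambda\in \mathcal I),\qquad
\|h(\lambda)\|\le Cn^{\alpha/4}\|h\|\quad(\lambda\in\mathbb C,\ |\lambda|\le R);
\end{equation}
\item[b)] these estimates imply the lower bound;
\item[c)] PCG attains the upper bound.
\end{description}

\noindent{\bf Proof of step a)}\quad
We solve the triangular part of (\ref{eq:y}) exactly and treat the rest as a
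perturbation, as in Levinson's method of asymptotic integration. Since $P\le CT$, the
matrix $T-\lambda P$ is invertible in a fixed disc around $0$. For a small $\delta>0$, to
be fixed below, let
\[
\mathcal I=\{\lambda\in\mathbb R:\ \lambda\sigma<0,\ \delta\le|\lambda|\le2\delta\},\qquad
\alpha=\frac{|\sigma|\delta}{2\pi\kappa}.
\]
This is the only place where $\sigma\ne0$ is used. For $\lambda\in\mathcal I$ and
$l<j\le N$ put
\[
\Pi_{lj}=\prod_{l<i<j,\ i\text{ odd}}(1+\lambda\rho_i\xi_i\eta_i).
\]
The factors are positive if $\delta$ is small. By admissibility, the sum of $\rho_i/i$ over
the same indices is at least $(2\kappa)^{-1}\log(j/l)-C$. Using $1+x\le e^x$ and
(\ref{eq:xieta}), we get $0<\Pi_{lj}\le C(l/j)^{2\alpha}$, with $C$ independent of $\delta$.

The finite Neumann series of the triangular matrix $\lambda V\rho$ gives
$(I-\lambda V\rho)^{-1}=I+W$, where $W$ is strictly upper triangular and
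\[
W_{lj}=\lambda\eta_l\Pi_{lj}\xi_j\rho_j\quad(j>l),\qquad
\big((I+W)\eta\big)_l=\eta_l\Pi_{lN}.
\]
By (F3) with $\beta_+=2\alpha$, we have $\|W\|_{(\alpha)}\le C\delta/\alpha\le C$, again
independently of $\delta$. The second identity and (\ref{eq:y}) then give
$\|(I+W)y(0)\|_{(\alpha)}\le C_\delta n^{-\alpha}$. Now rewrite (\ref{eq:y}) as
\[
y(\lambda)=(I+W)y(0)+\lambda(I+W)(G-V)\rho\,y(\lambda).
\]
By Lemma \ref{lem:G}(iii), the last term has norm at most
$C\delta\|y(\lambda)\|_{(\alpha)}$. Fix $\delta\le1/2$ so small that $C\delta\le1/2$ and
$\alpha\le\min(1,\theta-1)/2$. Then $\|y(\lambda)\|_{(\alpha)}\le Cn^{-\alpha}$, and
(\ref{eq:hy}) gives the first estimate in (\ref{eq:decay}).

For the second, take $\beta=-\alpha/4$. The entries of $y(0)$ are bounded, so
$\|y(0)\|_{(\beta)}\le Cn^{\alpha/4}$. By Lemma \ref{lem:G}(ii), we can fix $R$ with
$R\|G\rho\|_{(\beta)}\le1/2$. It remains to apply (\ref{eq:y}) and (\ref{eq:hy}).

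\medskip\noindent{\bf Proof of step b)}\quad
Let $\|b\|=1$, let $p$ be optimal in (\ref{eq:res}), and let $r=p(M)b$, so that
$\|r\|\le1$. Put
\[
\Lambda=\max_{|\lambda|\le1}|p(\lambda)|\ge1,\qquad \phi(\lambda)=h(\lambda)^Tb/\|h\| .
\]
We may assume $|\phi(0)|\ge n^{-\alpha/4}$, since otherwise the claim is trivial for
$c\le\alpha/4$. By (\ref{eq:decay}), the polynomial $Q$ of (\ref{eq:Q}) is at most
$Cn^{-\alpha}\Lambda$ in modulus on $\mathcal I$. So (F1) gives
\begin{equation}\label{eq:Qsmall}
|Q(\lambda)|\le C_1^{k+1}n^{-\alpha}\Lambda,\qquad|\lambda|\le1 .
\end{equation}

It remains to bound $\Lambda$. On the circle $|\lambda|=R$, the geometric mean of
$|\lambda-\lambda_0|$ is $\max(R,|\lambda_0|)\ge\frac R2(1+|\lambda_0|)$. Hence that of
$|p|$ is at least $(R/2)^k\Lambda$. By Jensen's inequality, that of $|\phi|$ is at least
$|\phi(0)|$. On the other hand, $p\phi=h(\lambda)^Tr/\|h\|-Q$. Therefore
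\[
(R/2)^kn^{-\alpha/4}\Lambda\le\max_{|\lambda|=R}|p\phi|
\le Cn^{\alpha/4}+C_1^{k+1}n^{-\alpha}\Lambda .
\]
Choose $c$ so that $k\le c\log n$ implies $(2C_1/R)^{k+1}\le n^{\alpha/4}$. The last term
can then be absorbed on the left, and $\Lambda\le C(2/R)^kn^{\alpha/2}$. By
(\ref{eq:Qsmall}), $|Q(0)|\le Cn^{-\alpha/4}$. The first assertion follows from
(\ref{eq:Q0}) and Lemma \ref{lem:col}(ii), after decreasing $c$.

\medskip\noindent{\bf Proof of step c)}\quad
By Lemma \ref{lem:G}(i), $G$ is the sum of a diagonal matrix bounded below by $cI$ and a
symmetric matrix with squared Frobenius norm $O(\log n)$. So at most $C\log n$ eigenvalues
of $G$ are below $c/2$. It follows that
\[
v^TTv\le Cv^T\tau_n(f)v\le C\kappa\,v^TPv
\]
on a subspace of codimension $m\le C\log n+\kappa$. Since also $P\le CT$, the eigenvalues of
$P^{-1}T$ lie in a fixed positive interval, except for at most $m$ larger ones.

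As in \cite{AL}, use a polynomial with one root at each of these outliers and a Chebyshev
factor for the interval. The relative energy error of PCG after $m+i$ steps is then at most
$2e^{-ci}$. The relative residual exceeds it by a factor of at most
$(\|T\|\,\|T^{-1}\|)^{1/2}\le Cn^{\theta/2}$. This proves the second assertion.
\end{proof}

One might hope to escape Theorem \ref{th:log} by giving up spectral equivalence, for example
by producing a few tight clusters of very different sizes. For the following symbols, this
cannot lead to a bounded number of steps.

\begin{theorem}\label{th:all}
Let $f(t)=|2\sin(t/2)|^\theta$ with $1<\theta<2$. There are $c_0>0$ and $n_0$, depending
only on $\theta$, with the following property. For every $n\ge n_0$ and every positive
definite $\tau$ matrix $P$ of order $n$, there is a real $b\ne0$ such that
\[
\res_k(b)>1/2\qquad\text{for all }k\le c_0\sqrt{\log n}.
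\]
\end{theorem}

\begin{proof}
Let $k=\lfloor c_0\sqrt{\log n}\rfloor$, with $c_0$ to be fixed in step c). No constant in
this proof depends on $P$. We restrict all matrices to the vectors invariant under
reversal, that is, to the odd indices in the sine basis. Let $\Sigma$ be the spectrum of $M$
on this subspace. It is also the spectrum of the symmetric matrix
$B=\rho^{-1/2}(I-Z)\rho^{-1/2}$. If $v$ is a unit eigenvector of $M^T$ for
$\lambda\in\Sigma$, then
\begin{equation}\label{eq:left}
|p(\lambda)|\,|v^Tb|\le\|p(M)b\| .
\end{equation}

Let $\J$ be the set of odd integers in $(n^{1/3},n^{2/3}]$, and let
$\nu(E)=\sum_{j\in E}1/j$. Then $\nu(\J)=\frac16\log n+O(1)$. Multiplying $P$ by a positive
number does not change $\res_k$. So we may assume that $1$ is a $\nu$-median of the $\rho_j$
on $\J$, which gives
\begin{equation}\label{eq:median}
\nu\{j\in\J:\rho_j\ge1\}\ge\tfrac1{13}\log n,\qquad
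\nu\{j\in\J:\rho_j\le1\}\ge\tfrac1{13}\log n .
\end{equation}
Call $\Sigma$ \emph{scattered} if it contains points $\lambda_0,\dots,\lambda_k$ with
$\lambda_{i+1}\ge101\lambda_i$. There are four steps:
\begin{description}
\item[a)] the theorem holds if $\Sigma$ is scattered;
\item[b)] there is $\alpha=\alpha(\theta)>0$ such that $\|h(-x)\|\le n^{-\alpha}\|h\|$ for all
$x\ge1$;
\item[c)] if $\Sigma$ is not scattered, then
$\max_{[-2,-1]}|p|\le n^{\alpha/2}\max_\Sigma|p|$ for every real $p$ of degree at most $k$;
\item[d)] the theorem holds if $\Sigma$ is not scattered.
\end{description}

\noindent{\bf Proof of step a)}\quad
For $\deg p\le k$, Lagrange interpolation gives $p(0)=\sum_i\ell_ip(\lambda_i)$, where
\[
|\ell_i|=\prod_{m\ne i}\frac{\lambda_m}{|\lambda_m-\lambda_i|}
\le100^{-i}\prod_{m\ge1}(1-101^{-m})^{-1}\le\frac{100}{99}\,100^{-i}.
\]
Apply (F2) to the corresponding unit eigenvectors of $M^T$, with $t_i=10^{-i}$. We get $b$
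with $\|b\|\le10/9$. If $p(0)=1$, then (\ref{eq:left}) gives
$1\le\frac{100}{99}\cdot\frac{10}9\|p(M)b\|$. Hence $\res_k(b)>0.8$.

\medskip\noindent{\bf Proof of step b)}\quad
For $x\ge0$ let $\Delta(x)=(I+x\rho)^{-1}$, with diagonal entries $\Delta_i(x)$, and let
\[
X(x)=(I+x\rho-Z)^{-1}=\sum_{m\ge0}\Delta(Z\Delta)^m .
\]
By Lemma \ref{lem:Z}, the series converges, and the entries of $X$ are positive and decrease
with $x$. Also $X(0)=G$. The series writes $X_{jl}$ as a sum of positive terms, one for each
path of indices from $j$ to $l$.

Let $i\in\J$ and $j<i<l$. By (\ref{eq:Z}), $Z_{j'i}Z_{il'}\ge(c/i)Z_{j'l'}$ whenever
$j'\le i<l'$. Consequently
\[
X_{ji}X_{il}=\Delta_i^2\,(XZ)_{ji}(ZX)_{il}
\ge\frac{c\Delta_i^2}{i}\sum_{j'\le i<l'}X_{jj'}Z_{j'l'}X_{l'l}
\ge\frac{c\Delta_i^2}{i}X_{jl}.
\]
The last inequality holds because every path from $j$ to $l$ has a step from some $j'\le i$
to some $l'>i$. We have $dX/dx=-X\rho X$ and $d\Delta_i/dx=-\rho_i\Delta_i^2$. Integration
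gives, for $0\le x\le x'$,
\begin{equation}\label{eq:steep}
X_{jl}(x')\le X_{jl}(x)\exp\Big(-c\sum_{i\in\J,\ j<i<l}
\frac{\Delta_i(x)-\Delta_i(x')}{i}\Big).
\end{equation}

The vector $y$ of (\ref{eq:y}) is $y(-x)=X(x)v$, where
$0<v_l=\sin w_l/\sqrt{a_1f(w_l)}\le C(l/n)^{1-s}$. Split $v=v'+v''$, where $v'$ carries the
indices $l\le n^{2/3}$. Entrywise, $0\le X(x)v'\le Gv'$. Lemma \ref{lem:G}(ii) with
$\beta=-(1-s)/4$ gives
\[
\|X(x)v'\|_{(\beta)}\le C\|v'\|_{(\beta)}\le Cn^{-(1-s)/6}.
\]
Next, $0\le(X(x)v'')_j\le y_j(0)\le C$ for all $j$. If $j\le n^{1/3}$ and $x\ge1$, this bound
improves to $Cn^{-c}$ by (\ref{eq:steep}) and (\ref{eq:median}), because
$\Delta_i(0)-\Delta_i(x)\ge1/2$ when $\rho_i\ge1$. Since $\theta>1$, these estimates give
$\sum_jj^{-\theta}y_j(-x)^2\le Cn^{-c}$. The claim follows from (\ref{eq:hy}).

\medskip\noindent{\bf Proof of step c)}\quad
As $\Sigma$ is not scattered, a greedy choice from the left covers it by at most $k$
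intervals $[\lambda,101\lambda)$. Since $c\rho^{-1}\le B\le\rho^{-1}$, each $1/\rho_j$ is
within a constant factor of a point of $\Sigma$. So the $\rho_j$ meet at most $Ck$ of the
intervals $(2^{-m-1},2^{-m}]$. Also, $\J$ is covered by at most $C$ intervals of the form
$[J,Jn^{\alpha/4}]$. By (\ref{eq:median}) and the pigeonhole principle, there are $x_0\ge1$
and a set $E\subset\J\cap[J,Jn^{\alpha/4}]$ such that
\[
\tfrac12\le x_0\rho_j\le1\quad(j\in E),\qquad \nu(E)\ge\frac{c\log n}{k}.
\]
Split $E$ into consecutive parts $E_1<E_2<E_3$, each of mass at least $\nu(E)/4\ge1$. For
$m=1,3$, let $\zeta_m$ be the unit vector with entries $(j\nu(E_m))^{-1/2}$ on $E_m$ and zero
elsewhere. Put
\[
\phi(x)=\zeta_1^TX(x)\zeta_3=(\rho^{-1/2}\zeta_1)^T(B+xI)^{-1}(\rho^{-1/2}\zeta_3).
\]
This function is positive and decreasing, and
\begin{equation}\label{eq:phi}
\phi(2x_0)\ge\tfrac19\,\zeta_1^TZ\zeta_3\ge cn^{-\alpha/4},\qquad
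\phi(3x_0)\le e^{-c(\log n)/k}\,\phi(2x_0).
\end{equation}
For the first estimate, keep only the term $\Delta Z\Delta$ of $X$ and use (\ref{eq:Z}) in
the form $Z_{jl}\ge c(jl)^{-1/2}(j/l)^{3/2-s}$. For the second, use (\ref{eq:steep}) and note
that $\Delta_i(2x_0)-\Delta_i(3x_0)\ge1/24$ on $E_2$.

Now suppose that $|p|\le1$ on $\Sigma$. The function
\[
q(x)=(\rho^{-1/2}\zeta_1)^T\big(p(-x)I-p(B)\big)(B+xI)^{-1}(\rho^{-1/2}\zeta_3)
\]
is a polynomial of degree less than $k$. Since $\|\rho^{-1/2}\zeta_m\|^2\le2x_0$, we have
\[
|q(x)-p(-x)\phi(x)|\le2,\qquad x\ge x_0 .
\]
Let $\Lambda$ be the maximum of $|p(-x)|$ on $[x_0,2x_0]$. By (F1) for $p$, we have
$|q|\le2+C^k\Lambda\phi(3x_0)$ on $[3x_0,4x_0]$. We apply (F1) to $q$ to return to
$[x_0,2x_0]$, and obtain
\[
\Lambda\phi(2x_0)\le2+2C^k+C^{2k}e^{-c(\log n)/k}\Lambda\phi(2x_0).
\]
Fix $c_0$ so small that $C^{2k}e^{-c(\log n)/k}\le1/2$. Then (\ref{eq:phi}) gives
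$\Lambda\le C^{k+1}n^{\alpha/4}$. Since $[1,2]\subset[0,2x_0]$, one more use of (F1) gives
$\max_{[-2,-1]}|p|\le C^k\Lambda\le n^{\alpha/2}$. The claim follows by homogeneity.

\medskip\noindent{\bf Proof of step d)}\quad
By step c), $\Sigma$ has at least $k+1$ points. Choose $\lambda_0,\dots,\lambda_k\in\Sigma$
that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are
bounded by $1$ on $\Sigma$, so that $\max_\Sigma|p|\le(k+1)\max_i|p(\lambda_i)|$ for
$\deg p\le k$.

Apply (F2) to $h/\|h\|$ with weight $1$, and to unit eigenvectors of $M^T$ for the
$\lambda_i$ with weights $1/(10(k+1))$. We get $b$ with $\|b\|\le1.1$ and $|h^Tb|\ge\|h\|$.
Let $p$ be optimal for this $b$. Then $\|p(M)b\|\le1.1$, and (\ref{eq:left}) gives
$|p(\lambda_i)|\le11(k+1)$. By step c),
\[
\max_{[-2,-1]}|p|\le11(k+1)^2n^{\alpha/2}.
\]
By step b), the polynomial $Q$ of (\ref{eq:Q}) is $O((k+1)^2n^{-\alpha/2})$ on $[-2,-1]$.
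Thus $|Q(0)|\le C^{k+1}n^{-\alpha/2}=o(1)$ by (F1). Finally, (\ref{eq:Q0}) gives
$\res_k(b)\ge(1-o(1))/1.1>1/2$.
\end{proof}

Two observations clarify the hypotheses. First, the right-hand side in Theorem \ref{th:all}
cannot simply be $\one$. The vectors $S\one$ and $ST^{-1}\one$ vanish at the even indices and,
by Lemma \ref{lem:Z}, are positive at the odd ones. So some positive definite $\tau$ matrix
satisfies $P^{-1}\one=T^{-1}\one$, and it solves this one system in a single step. Second,
Theorem \ref{th:log} extends neither to $\theta<1$ nor to even $\theta$.

\begin{proposition}\label{prop:sharp}
Let $f(t)=|2\sin(t/2)|^\theta$ and $P=\tau_n(f)$. If $0<\theta<1$, there is $k_0=k_0(\theta)$
such that $\res_k(b)\le2^{-\lfloor k/k_0\rfloor}$ for all $n$, $k$ and $b\ne0$. If $\theta$ is
an even integer, then $\res_{\theta-1}(b)=0$.
\end{proposition}

\begin{proof}
Let $\theta<1$. Lemma \ref{lem:G}(ii) with $\beta=-(1+\theta)/2$ shows that
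$SM^{-1}S=F^{1/2}GF^{-1/2}$ has norm at most $C$. By Lemma \ref{lem:Z}, the matrix
$H=I-SMS=F^{1/2}ZF^{-1/2}$ has nonnegative entries and spectral radius less than $1$. So,
entrywise,
\[
0\le(k+1)H^k\le\sum_{i\ge0}(i+1)H^i=SM^{-2}S .
\]
Hence $\|(I-M)^k\|\le C^2/(k+1)$, and it suffices to take powers of $(1-\lambda)^{k_0}$ with
$k_0\ge2C^2$. Small values of $n$ are covered by increasing $k_0$, because $\res_n(b)=0$.

If $\theta$ is even, then $T-P$ is supported in two corner blocks of order $s-1$. Thus $M-I$
has rank at most $\theta-2$, and the diagonalizable matrix $M$ has at most $\theta-1$ distinct
eigenvalues.
\end{proof}

\section{Comparison with the numerical experiments}\label{sec:num}

We report no new computations. The tests in \cite{NSV} use $f(t)=|t|^\theta$, $P=\tau_n(f)$,
$b=\one$, a zero initial guess and the tolerance $10^{-7}$ for the relative residual. Theorem
\ref{th:log} covers three of their four examples, with the following stagnation levels.
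\begin{center}
\begin{tabular}{||c||c|c|c||}\hline\hline
$\theta$ & $3$ & $7/2$ & $9/2$\\\hline
$\omega_\theta$ & $0.962$ & $0.937$ & $0.891$\\\hline\hline
\end{tabular}
\end{center}
In these examples, for large $n$, the first $c\log n$ steps cannot reduce the residual even by
eleven percent.

For $n=256,512,\dots,4096$, the arXiv version of \cite{NSV} reports $9,10,10,11,11$ steps when
$\theta=7/2$ and $10,11,13,14,14$ steps when $\theta=9/2$. By Theorem \ref{th:log}, this slow
increase does not level off, even in exact arithmetic. The theorem also applies to the
one-dimensional Riesz matrices of \cite{HLNS} with their natural $\tau$ preconditioner: the
symbol has the form (\ref{eq:f}) by \cite[Lemma 2.2]{HLNS}, and the preconditioned spectrum
lies in $(1/2,3/2)$ by \cite[Theorem 4.4]{HLNS}. Our bounds are asymptotic and their constants
have not been optimized. They do not question the efficiency of these preconditioners at
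practical sizes.

\section{Concluding remarks}\label{sec:final}

For the symbols (\ref{eq:f}) with non-even $\theta>1$, every admissible $\tau$ sequence needs
$\Theta(\log n)$ Krylov steps, in the worst case and already for $b=\one$, to meet a small fixed
tolerance on the Euclidean residual. This includes all $\tau$ sequences for which essential
spectral equivalence gives a bounded number of steps in the energy norm.

For $f(t)=|2\sin(t/2)|^\theta$ with $1<\theta<2$, the worst-case number of steps needed to halve
the residual with the best positive definite $\tau$ preconditioner lies between
$c\sqrt{\log n}$ and $C\log n$. We have not closed this gap. The loss comes from the pigeonhole
argument in step c) of Theorem \ref{th:all}. That theorem also rests on the positivity in Lemma
\ref{lem:Z}, and we have not proved it for $\theta>2$ or for general $g$. The borderline order
$\theta=1$ and the other trigonometric algebras are left open as well.

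\end{document}
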